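# HARDEST FINITE-DIMENSIONAL SUBPROBLEMS IN DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lower bounds in deconvolution come from restricting the density to a finite-dimensional family. We ask how hard the hardest $d$-dimensional family is, in a weighted smoothness class of order $k$ under the corresponding weighted $L_p$ loss, $1\le p<\infty$. The error characteristic function is assumed to be controlled on both sides by a decreasing envelope $\Phi$, with a matching bound on its derivative. For affine families, and any weight measure with bounded support or bounded density, we find the order of the risk uniformly in $d$. For $p\le2$ the same order holds for families of metric dimension $d$. For $p>2$ these can be harder, and we find their order for boundedly supported weights and noninteger $k$. For ordinary smooth errors of order $\beta$, the dimension $n^{1/(2(k+\beta)+1)}$ suggested by Fan (1991) is necessary if and only if the weight measure is absolutely continuous. For bounded weight functions, one dimension is enough exactly when $\Phi(Ct)\le\Phi(t)/t$ for some $C$ and all large $t$, which is far weaker than supersmoothness. We also find the exact price of adapting to $k$, for ordinary smooth errors and either $p\ge2$ or a boundedly supported weight. For some integrable weights this price is unbounded.

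*Key words and phrases:* Adaptation, deconvolution, hardest subproblems, metric dimension, minimax risks, weighted $L_p$-norm.

## 1. Introduction

Suppose that a variable $X$ with unknown density $f$ is seen only through independent copies $Y_1,\dots,Y_n$ of

$$Y=X+\varepsilon. \tag{1.1}$$

The error $\varepsilon$ is independent of $X$, with known distribution $F_\varepsilon$ and characteristic function $\phi$. Write $f_Y=f*F_\varepsilon$. The target is $Tf=\sum_{j=0}^l a_jf^{(j)}$, where $a_l\ne0$, and the loss is measured by

$$\|u\|=\Big(\int|u|^p\,d\mu\Big)^{1/p},\qquad 1\le p<\infty.$$

Here the weight $\mu$ is a probability measure on the line. For $k=m+\alpha>l$, with $m$ an integer and $0\le\alpha<1$, let $\mathcal F_k$ be the class of densities satisfying

$$f\le B,\qquad \|f^{(m)}(\cdot+\delta)-f^{(m)}\|\le B|\delta|^\alpha\quad\text{for all }\delta. \tag{1.2}$$

If $m\ge1$, then $f^{(m-1)}$ is taken to be locally absolutely continuous. The function $f^{(m)}$ is any Borel version for which (1.2) holds. By Lemma 1 below, the choice does not affect $Tf$ outside a $\mu$-null set.

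For $d\mu=w\,dx$ this is the setting of Fan (1991). He showed that, for ordinary smooth errors of order $\beta$ and every integrable $w$, a deconvolution kernel estimate converges at the rate

$$n^{-(k-l)/\nu},\qquad \nu=2(k+\beta)+1.$$

Lower bounds are in Fan (1993). For unweighted losses, minimax and adaptive rates have since been found in much greater generality (Comte and Lacour (2013), Rebelles (2016), Lepski and Willer (2019)).

Our question comes from Remark 3 of Fan (1991). It notes that a one-dimensional subproblem gives the global rate for supersmooth errors (see also Zhang (1990)), and suggests that for ordinary smooth errors a subproblem of dimension $n^{1/\nu}$ is required. A construction can only show that this many dimensions are enough. To show that they are needed, one must estimate well in *every* family of lower dimension, however it lies in $\mathcal F_k$. We therefore ask for the risk of the hardest subproblem of each dimension.

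For $\Theta\subset\mathcal F_k$ let $R_n(\Theta)=\inf_{\hat T}\sup_{f\in\Theta}E\|\hat T-Tf\|$. For an integer $d\ge1$ put

$$R_{n,d}=\sup\{R_n(\Theta):\Theta\text{ lies in an affine space of dimension }d\},$$

$$R^*_{n,d}=\sup\{R_n(\Theta):\Theta\text{ has metric dimension at most }d\},$$

and let $R_n=R_{n,\infty}=R_n(\mathcal F_k)$. Metric dimension at most $d$ means that, in the Hellinger distance between the densities $f_Y$, every ball of $\Theta$ is covered by $e^d$ balls of half the radius. Every family of at most $e^d$ densities qualifies. Thus $R^*_{n,d}$ also limits what can be proved with a given number of hypotheses.

We determine these quantities up to constants. The closest earlier results concern particular cases of the question. One dimension suffices for linear functionals on convex classes (Donoho and Liu (1991), Polyanskiy and Wu (2021)). Rectangles are nearly hardest in quadratically convex, orthosymmetric Gaussian models (Donoho, Liu and MacGibbon (1990)). Metric dimension $d$ allows Hellinger error of order $\sqrt{d/n}$ (Le Cam (1973), Birgé (1983, 2006)). We know of no earlier determination of $R_{n,d}$ or $R^*_{n,d}$ in the present setting.

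The case $d=1$ also governs adaptation to $k$. Adaptation costs a logarithm at a point (Lepski (1990), Brown and Low (1996)), and is typically free under integrated loss. Cai and Low (2005) connected these facts, for squared loss in white noise, by using intervals that shrink with $n$. We show that the whole transition already occurs among fixed integrable weights, and we locate it.

Our estimates start from the usual deconvolution kernel. Let $K$ be a real even Schwartz function whose Fourier transform $\phi_K$ equals one near zero and vanishes outside $[-1/A,1/A]$, with $A$ as in Section 2. Put $K_h=h^{-1}K(\cdot/h)$, $T_hf=T(K_h*f)$, and

$$G_h(x)=\frac{h^l}{2\pi}\int e^{-itx}\sum_{j=0}^l a_j(-it)^j\frac{\phi_K(ht)}{\phi(t)}\,dt,\qquad U_h(x)=\frac1n\sum_{j=1}^nG_h(x-Y_j). \tag{1.3}$$

Then $EU_h=G_h*f_Y=h^lT_hf$.

## 2. Main Results

Throughout, we assume that there are a nonincreasing function $\Phi:[0,\infty)\to(0,1]$ and a constant $A\ge1$ with the following properties.

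A1) $|\phi(t)|\ge A^{-1}\Phi(A|t|)$ for all $t$.

A2) For $|t|\ge A$, $\phi$ is continuously differentiable and $|\phi(t)|+|\phi'(t)|\le A\Phi(|t|/A)$.

We call the error *ordinary smooth* of order $\beta\ge0$ if one can take $\Phi(t)=(1+t)^{-\beta}$. This covers the Gamma and double exponential laws, and also $\varepsilon\equiv0$. The normal and Cauchy laws satisfy A1)–A2) with $\Phi(t)=e^{-t^2}$ and $e^{-t}$ respectively.

Constants, including those implied by $\asymp$, may depend on $p,k,B,T,\mu$ and the error law. They never depend on $n,d,h,f$ or $\Theta$. All statements are for large $n$.

Bandwidths range over $1,\frac12,\frac14,\dots$. The intervals $[jh,(j+1)h)$, $j\in\mathbb Z$, are called *cells*. List the cells of positive mass as $I_1,I_2,\dots$, with masses $\mu_1\ge\mu_2\ge\cdots$, and set $\mu_i=0$ after the list ends. For a sequence $z$ write $\|z\|=(\sum\mu_i|z_i|^p)^{1/p}$. Define

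$$\sigma=\sigma_n(h)=\frac1{\sqrt{nh}\,\Phi(1/h)},\qquad \lambda_i^2=1+\max\{0,\log(i/d)\},$$

$$S_{n,d}(h)=\sup\Big\{\|z\|:\ 0\le z_i\le\min(1,\sigma),\ \sum z_i^2\le d\sigma^2\Big\}, \tag{2.1}$$

$$S^*_{n,d}(h)=\sup\Big\{\|z\|:\ 0\le z_i\le\min(1,\lambda_i\sigma),\ \sum z_i^2\le d\sigma^2\Big\}. \tag{2.2}$$

Let $h_{n,d}$ be the smallest bandwidth with $S_{n,d}(h)\le h^k$, and define $h^*_{n,d}$ likewise from $S^*_{n,d}$. Their existence is checked in Section 3.

**Theorem 1.** *If $\mu$ has bounded support or a bounded density, then*

$$R_{n,d}\asymp h_{n,d}^{\,k-l}\qquad\text{uniformly in }1\le d\le\infty.$$

*The upper bound holds for every $\mu$.*

**Theorem 2.** *The following hold uniformly in $1\le d<\infty$.*

(i) *If $p\le2$ and $\mu$ has bounded support or a bounded density, then $R^*_{n,d}\asymp R_{n,d}$.*

(ii) *If $p>2$, $\alpha>0$ and $\mu$ has bounded support, then $R^*_{n,d}\asymp(h^*_{n,d})^{k-l}$.*

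*In both cases the order is attained by a family of at most $e^d$ densities.*

For bounded weight functions the answer is explicit. Put $q=\max(p,2)$.

**Corollary 1.** *If the error is ordinary smooth and $\mu$ has a bounded density, then*

$$R_{n,d}\asymp\Big[\min\Big\{n^{-\frac1\nu},\ \Big(\frac{d^{2/q}}n\Big)^{\frac1{\nu-2/q}},\ \Big(\frac dn\Big)^{\frac1{kq+2\beta}}\Big\}\Big]^{k-l}.$$

*The last term can be omitted if $p\le2$ or $kp\ge1$.*

For $d\le n^{1/\nu}$ this gives the following orders.

| loss | $p\le2$ | $p>2$, $kp\ge1$ |
|---|---|---|
| $R_{n,d}$ | $(d/n)^{\frac{k-l}{2(k+\beta)}}$ | $(d^{2/p}/n)^{\frac{k-l}{2(k+\beta)+1-2/p}}$ |

Call a sequence $(d_n)$ *sufficient* if $\liminf R_{n,d_n}/R_n>0$. The next result needs no condition on the weight.

**Corollary 2.** *Let the error be ordinary smooth and let $\mu$ be any probability measure. Then $R_n\asymp n^{-(k-l)/\nu}$, and:*

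(i) *if $\mu$ is absolutely continuous, $(d_n)$ is sufficient if and only if $\liminf d_nn^{-1/\nu}>0$;*

(ii) *if $\mu$ is not absolutely continuous, some sequence $d_n=o(n^{1/\nu})$ is sufficient;*

(iii) *$d_n\equiv1$ is sufficient if and only if $\mu$ has an atom.*

*The same holds when sufficiency is defined through $R^*_{n,d}$.*

**Corollary 3.** *If $\mu$ has a bounded density, then $R_{n,1}\asymp R_n$ if and only if*

$$\Phi(Ct)\le\Phi(t)/t\quad\text{for some }C>1\text{ and all large }t. \tag{2.3}$$

We turn to adaptation. Let

$$\Lambda(h)=\sup_{\sum b_i^2\le1}\|b\|=\begin{cases}\mu_1^{1/p},&p\ge2,\\[2pt] \big(\sum_i\mu_i^{2/(2-p)}\big)^{(2-p)/(2p)},&p<2,\end{cases}$$

and let $\bar h_n$ be the smallest bandwidth such that

$$v(h):=\sigma_n(h)+\sigma_n(h)\Lambda(h)\sqrt{\log n}\le h^k. \tag{2.4}$$

When $\sigma_n(h)\sqrt{\log n}\le1$, the second term equals $S_{n/\log n,\,1}(h)$. So (2.4) combines the full problem with the hardest one-dimensional subproblem at sample size $n/\log n$.

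**Theorem 3.** *Let the error be ordinary smooth.*

(i) *There is an estimate, not depending on $k$, whose maximal risk over $\mathcal F_k$ is $O(\bar h_n^{\,k-l})$ for every $k>l$.*

*Suppose in addition that $p\ge2$ or that $\mu$ has bounded support, and let $k'>k>l$.*

(ii) *Any estimate whose maximal risk over $\mathcal F_{k'}$ is $O(n^{-\zeta})$, for some $\zeta>(k-l)/\nu$, has maximal risk at least $c\bar h_n^{\,k-l}$ over $\mathcal F_k$, where $c>0$ may depend on $\zeta$ and $k'$.*

(iii) *One estimate can attain the minimax rates over both $\mathcal F_k$ and $\mathcal F_{k'}$ if and only if*

$$\Lambda(h)=O\big((\log(1/h))^{-1/2}\big)\quad\text{as }h\to0. \tag{2.5}$$

**Remark 1.** Corollary 2 confirms Fan's dimension count for every integrable weight function, and shows that it holds for no other weight measure. Corollary 3 shows that the dividing line is not supersmoothness: the envelope $\exp\{-(\log(1+t))^a\}$ satisfies (2.3) exactly when $a\ge2$.

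For examples, let $L_j$ be independent standard double exponential variables and take $\Phi=\phi$. The autoregressive error $\sum_{j\ge0}\rho^jL_j$, $0<\rho<1$, is not supersmooth. It satisfies A1)–A2) and (2.3), because $|\phi'|\le\phi/(1-\rho)$ and $\phi(t/\rho)=\phi(t)/(1+t^2/\rho^2)$. The error $\sum e^{-j^2}L_j$ has an infinitely differentiable density, yet fails (2.3), because $\log\{\phi(t)/\phi(Ct)\}=O(\sqrt{\log t})$.

**Remark 2.** For $p>2$ the two notions of dimension differ. Take an ordinary smooth error, $\mu$ uniform on $[0,1)$, $kp>1$, $\alpha>0$, and $d=\lfloor n^a\rfloor$ with $0<a<1/\nu$. Consider $h$ within logarithmic factors of $h_{n,d}$. The order of (2.2) is attained by using about $d/\log n$ cells of rank above $1/(2h)$, which gives $S^*_{n,d}\asymp\sigma(dh)^{1/p}(\log n)^{1/2-1/p}$. Hence

$$R^*_{n,d}/R_{n,d}\asymp(\log n)^{(1-2/p)(k-l)/(\nu-2/p)}.$$

We have not determined $R^*_{n,d}$ in general when $p>2$ and $\alpha=0$.

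**Remark 3.** Condition (2.5) holds if $w\in L_s$ for some $s>1$, but integrability is not enough. For $w(x)=a\,x^{-1}\{\log(e/x)\}^{-1-a}$ on $(0,1)$, with $a>0$, the first cell dominates and $\Lambda(h)\asymp\{\log(e/h)\}^{-a/p}$. The adaptive rate is then

$$\big\{(\log n)^{\max(0,\,1-2a/p)}/n\big\}^{(k-l)/\nu}.$$

Every power of $\log n$ between the global and the pointwise price thus occurs, even when $\varepsilon\equiv0$.

## 3. Proofs

We write $S$ and $S^*$ for (2.1) and (2.2), and call a sequence *admissible* for either one if it satisfies the corresponding constraints. Let $\|\cdot\|_2$ be the Lebesgue $L_2$-norm.

The bandwidth $h=1$ satisfies $S\le S^*\le h^k$. Taking $z_i=\min(1,\sigma\sqrt h)$ on the cells of a unit interval of positive mass shows that $S\ge cn^{-1/2}$ for all $h$. So $h_{n,d}$ and $h^*_{n,d}$ exist. Lemma 2 gives $S^*\le C\sigma$, so both tend to zero, uniformly in $d$.

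**Lemma 1.** *For $f\in\mathcal F_k$, $u\in L_2$, real $x$ and $t>0$,*

$$\|T_hf-Tf\|\le Ch^{k-l},\qquad |h^lT_hf|\le C_0, \tag{3.1}$$

$$\|G_h\|_2^2\le Cn\sigma^2,\qquad \sup|G_h|\le Cn\sigma^2,\qquad \sum_i\sup_{I_i}|G_h*u|^2\le Cn\sigma^2\|u\|_2^2, \tag{3.2}$$

$$P\{|U_h(x)-EU_h(x)|>t\}\le2\exp\Big\{-\frac{ct^2}{\sigma^2(1+t)}\Big\}. \tag{3.3}$$

**Proof.** The bias bound is as in Lemma 1 of Fan (1991). By (1.2) and Fubini's theorem, $f^{(m)}(x)/(1+x^2)$ is integrable, so $(K_h*f)^{(j)}=K_h*f^{(j)}$ for $j\le m$. All moments of $K$ of positive order vanish. Hence, for $j<m$,

$$(K_h*f^{(j)}-f^{(j)})(x)=\int\!\!\int_0^1K(y)\frac{(-hy)^{m-j}(1-t)^{m-j-1}}{(m-j-1)!}\{f^{(m)}(x-thy)-f^{(m)}(x)\}\,dt\,dy.$$

Minkowski's inequality and (1.2) bound its norm by $Ch^{k-j}$, and the case $j=m$ is direct. The second part of (3.1) follows from $f\le B$.

By A1), the Fourier transform of $G_h$ is bounded by $C/\Phi(1/h)$, and it vanishes for $|t|>1/h$. This gives the first two bounds in (3.2). For the third, apply

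$$\sup_Ig^2\le2h^{-1}\int_Ig^2+2h\int_Ig'^2$$

to $g=G_h*u$ on each cell, sum, and use Parseval's identity. Since $f_Y\le B$, (3.3) is Bernstein's inequality. ∎

**Lemma 2.** *If $p\le2$, then $S^{*p}\le2S^p$. For every $p$, $S^{*p}\le S^p+C\sigma^p(d\mu_d)^{1/2}$.*

**Proof.** Let $z$ be admissible for $S^*$, and let $D=\{i:z_i>\sigma\}$. Off $D$, $z$ is admissible for $S$. If $D$ is not empty, then $\sigma<1$, every $i\in D$ exceeds $d$, and

$$\|z\|^p\le S^p+d\sigma^p\max_{i\in D}\mu_i(z_i/\sigma)^{p-2}. \tag{3.4}$$

Taking $\sigma$ on the first $d$ cells shows that $d\mu_d\sigma^p\le S^p$. This settles $p\le2$, since also $d\mu_d\le1$. For $p>2$ and $i>d$, use $z_i/\sigma\le\lambda_i$ and $d\mu_i\le(d\mu_d)^{1/2}(d/i)^{1/2}$. ∎

**Proof of the upper bounds in Theorems 1 and 2.** We show that, for every $\mu$ and $h$,

$$R_{n,d}\le Ch^{-l}(h^k+S),\qquad R^*_{n,d}\le Ch^{-l}(h^k+S^*). \tag{3.5}$$

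The upper bounds follow on taking $h=h_{n,d}$ or $h^*_{n,d}$, with Lemma 2 for Theorem 2(i). By (3.1), it is enough to estimate $g=h^lT_hf$ with risk $CS$ or $CS^*$.

Let $\bar U$ be $U_h$ truncated to $[-C_0,C_0]$, and let $\xi=\bar U-g$. Then $|\xi|\le2C_0$, and (3.3) gives

$$P\{|\xi(x)|>t\}\le2e^{-ct^2/\sigma^2},\qquad E|\xi(x)|^{2p}\le C\min(1,\sigma)^{2p}. \tag{3.6}$$

This proves (3.5) for $d=\infty$.

*Affine families.* Fix $f_*\in\Theta$. Let $e_1,\dots,e_{d'}$, $d'\le d$, be an orthonormal basis in $L_2$ of the span of $\{f_Y-f_{*Y}:f\in\Theta\}$. The projection of $G_h(x-\cdot)$ on this span is

$$\kappa_x(y)=\sum_r(G_h*e_r)(x)\,e_r(y).$$

The statistic $G_h*f_{*Y}(x)+\kappa_x(Y)-\int\kappa_xf_{*Y}$ has mean $g(x)$ and variance at most $B\|\kappa_x\|_2^2$. Put $s_i^2=n^{-1}\sup_{x\in I_i}\|\kappa_x\|_2^2$. By (3.2), applied to each $e_r$ for the second bound,

$$s_i\le C\sigma,\qquad \sum s_i^2\le Cd\sigma^2.$$

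For higher moments we use the median of means (Nemirovsky and Yudin (1983)). Average the statistic over each of $2\lceil p\rceil+1$ disjoint blocks of equal size proportional to $n$, and take the median at each $x$. For $x\in I_i$, Chebyshev's inequality shows that the error exceeds $ts_i$ with probability at most $Ct^{-2\lceil p\rceil-2}$. After truncation to $[-C_0,C_0]$, its $p$th moment is therefore at most $C\min(1,s_i)^p$. A constant multiple of $(\min(1,s_i))_i$ is admissible for $S$, so the risk is at most $CS$.

*Families of metric dimension $d$.* We use the theorem of Le Cam (1973) and Birgé (1983, 2006): in a set of densities of metric dimension at most $d$, with $d\ge1$, there is an estimate with values in that set whose mean squared Hellinger error is at most $Cd/n$. Call the corresponding member of $\Theta$ $\tilde f$. The densities are bounded by $B$, so $E\|\tilde f_Y-f_Y\|_2^2\le Cd/n$.

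Put $\tilde g=h^lT_h\tilde f$ and $\Delta_i=\sup_{I_i}|\tilde g-g|$. By (3.1) and (3.2),

$$\Delta_i\le2C_0,\qquad \sum\Delta_i^2\le Z^2d\sigma^2,\quad\text{where }EZ^2\le C.$$

Let $\tau_i=C_1\lambda_i\sigma$. At $x\in I_i$, use $\tilde g(x)$ if $|\tilde g(x)-\bar U(x)|\le2\tau_i$, and use $\bar U(x)$ otherwise. Separating the cases $|\xi|\le\tau_i$ and $|\xi|>\tau_i$, we see that the error is at most

$$3\min(\Delta_i,\tau_i)+3|\xi(x)|\,1\{|\xi(x)|>\tau_i\}.$$

The first term has norm at most $C(1+Z)S^*$. For large $C_1$, (3.6) and the Cauchy–Schwarz inequality bound the $p$th moment of the second by $C\min(1,\sigma)^p\min\{1,(d/i)^2\}$. Finally,

$$\min(1,\sigma)^p\sum_i\mu_i\min\{1,(d/i)^2\}\le2\min(1,\sigma)^p\sum_{i\le d}\mu_i\le2S^p.$$

This proves (3.5). ∎

For the lower bounds, let $W$ be a bounded interval with integer endpoints. Constants will depend on $W$ only through its length, so we may place its left end at zero. Let $f_0$ be a centered Cauchy density with scale so large that

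$$f_0\le B/2,\qquad \sup_x|f_0^{(m)}(x+\delta)-f_0^{(m)}(x)|\le B|\delta|^\alpha/2.$$

Then $f_{0Y}(y)\ge c/(1+y^2)$.

Choose a real Schwartz function $\psi$ with $\psi^{(l)}(0)\ne0$ and Fourier transform supported in $A\le|t|\le2A$. Divide each cell $I_i$ into a large fixed number of equal parts. Let $J_i$ be the heaviest part and $x_i$ its left end, and put $\psi_i(x)=\psi((x-x_i)/h)$. For small $h$,

$$\mu(J_i)\ge c\mu_i,\qquad |T\psi_i|\ge ch^{-l}\ \text{on }J_i,\qquad |T\psi_i(x)|\le Ch^{-l}(1+|x-x_i|/h)^{-2}. \tag{3.7}$$

For a real sequence $z$ that vanishes on the cells outside $W$, put

$$u_z=\sum z_i\psi_i,\qquad M(z)=\sup_{r\in\mathbb Z}(1+|r|)^{-\alpha}\Big(\sum_i\mu(I_i+rh)|z_i|^p\Big)^{1/p}.$$

The shifts in $M(z)$ are needed because (1.2) can move a perturbation from a light cell to a heavy one.

**Lemma 3.** *The following hold for small $h$.*

(a) *There is $c_1>0$ such that $f_0+u_z\in\mathcal F_k$ whenever $\max|z_i|\le c_1$ and $M(z)\le c_1h^k$.*

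(b) *For two such sequences $z,z'$, the laws of $Y$ satisfy $n\chi^2\le C\sigma^{-2}\sum(z_i-z_i')^2$.*

(c) *For any $z$ and any partition of its support into groups $\Gamma$, there are signs $\eta_i$ such that*

$$\Big\|\max_\Gamma\Big|\sum_{i\in\Gamma}\eta_iz_iT\psi_i\Big|\Big\|\ge ch^{-l}\|z\|.$$

**Proof.** (a) We have $\int u_z=0$. The rapid decay of $\psi$ gives $\sum_{I_i\subset W}|\psi_i|\le Cf_0$. So for small $c_1$, $f_0+u_z$ is a density lying between $f_0/2$ and $3f_0/2$.

Let $\bar z$ be the step function equal to $|z_i|$ on $I_i$. For $j=m,m+1$,

$$|u_z^{(j)}(x+\delta)|\le Ch^{-j}\sum_{r\in\mathbb Z}(1+|r+\delta/h|)^{-3}\,\bar z(x-rh).$$

Since $\|\bar z(\cdot-rh)\|\le(1+|r|)^\alpha M(z)$, it follows that

$$\|u_z^{(j)}(\cdot+\delta)\|\le Ch^{-j}(1+|\delta|/h)^\alpha M(z).$$

Use $j=m$ when $|\delta|\ge h$, and integrate the bound for $j=m+1$ when $|\delta|<h$. In both cases

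$$\|u_z^{(m)}(\cdot+\delta)-u_z^{(m)}\|\le Ch^{-k}M(z)|\delta|^\alpha,$$

which proves (a).

(b) Let $u=u_{z-z'}$. Its Fourier transform $\hat u$ is supported where $|\phi|+|\phi'|\le A\Phi(1/h)$. Apply Parseval's identity to $\hat u\phi$ and its derivative (compare Lounici and Nickl (2011)). This gives

$$\chi^2\le C\int(1+y^2)(u*F_\varepsilon)^2\,dy\le C\Phi(1/h)^2\int(1+x^2)u^2\,dx.$$

By the Cauchy–Schwarz inequality, $u^2\le C\sum(z_i-z'_i)^2|\psi_i|$. Also $\int(1+x^2)|\psi_i|\,dx\le Ch$. This proves (b).

(c) Take independent symmetric signs. For each $x$, the expected absolute value of the sum over $\Gamma$ is at least $\max_{i\in\Gamma}|z_iT\psi_i(x)|$. By Minkowski's inequality and (3.7), the expected norm in (c) is at least $ch^{-l}\|z\|$. ∎

The next lemma uses the hypercube argument of Assouad (1983) and Fan (1993), with several cells in each coordinate.

**Lemma 4.** *Let $h$ be small, and let $z$ be admissible for $S$ and vanish outside $W$. There is a family $\Theta\subset\mathcal F_k$ of at most $2^d$ densities, lying in an affine space of dimension $d$, such that*

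$$R_n(\Theta)\ge ch^{-l}\min(1,h^k/S)\,\|z\|.$$

**Proof.** Run through the support of $z$, closing a group as soon as its sum of squares reaches $\sigma^2$. This gives at most $d$ groups, each with sum of squares at most $2\sigma^2$. With the signs of Lemma 3(c), set

$$g_\Gamma=\sum_{i\in\Gamma}\eta_iz_i\psi_i,\qquad f_\theta=f_0+\gamma\sum_\Gamma\theta_\Gamma g_\Gamma,\qquad \theta_\Gamma=\pm1,$$

where $\gamma=c_0\min(1,h^k/S)$. The constraints in (2.1) are invariant under permutations, so $M(z)\le S$. For small $c_0$, Lemma 3 shows that $f_\theta\in\mathcal F_k$. It also shows, by Pinsker's inequality, that changing one $\theta_\Gamma$ changes the law of the sample by at most $1/2$ in total variation.

The two-point bound now gives, for any estimate and all $x$ and $\Gamma$,

$$\operatorname{ave}_\theta E_\theta|\hat T(x)-Tf_\theta(x)|\ge\gamma|Tg_\Gamma(x)|/2.$$

Maximize over $\Gamma$, take norms, and apply Minkowski's inequality and Lemma 3(c). ∎

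**Proof of the lower bounds in Theorems 1 and 2(i), and of Corollary 1.** If $\mu$ has bounded support, choose $W$ to contain it. Then (2.1) is attained within $W$.

Suppose instead that $\mu$ has a bounded density, so that $\mu_i\le Ch$. Put $b=\min(1,\sigma)$ and $d'=d\max(1,\sigma^2)$. Every admissible $z$ satisfies

$$\|z\|\le\Big(\sum\mu_iz_i^q\Big)^{1/q}\le Cb\min(1,hd')^{1/q}.$$

This order is attained within any unit interval $W$ of positive mass. For $p\le2$, take $z_i=b\min(1,hd')^{1/2}$ on all its cells. For $p>2$, take $z_i=b$ on its $\min(1/h,\lfloor d'\rfloor)$ heaviest cells. Therefore

$$S\asymp\min\{1,\ \sigma,\ \sigma(dh)^{1/q},\ (dh\sigma^2)^{1/q}\}. \tag{3.8}$$

In either case, Lemma 4 yields a family with

$$R_n(\Theta)\ge ch^{-l}\min(h^k,S). \tag{3.9}$$

At $h=h_{n,d}/2$ we have $S>h^k$. This proves the lower bounds, since $2^d\le e^d$.

Corollary 1 follows by equating each term of (3.8) with $h^k$, using $\sigma\asymp n^{-1/2}h^{-\beta-1/2}$. For $p\le2$ the last two terms coincide. If $kq\ge1$ and the last term is at most $h^k$, then $\sigma\le1$, so the preceding term is no larger. ∎

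**Proof of the lower bound in Theorem 2(ii).** Let $h=h^*_{n,d}/2$, so that $S^*>h^k$, and let $W$ contain the support of $\mu$. If $S^*\le CS$, then (3.9) gives the result.

Otherwise, apply (3.4) to a maximizer $z$ of (2.2). Let $N$ attain the maximum in (3.4), and put $\lambda=z_N/\sigma$. Since $d\mu_N\sigma^p\le S^p$, we may assume that $\lambda$ exceeds any fixed constant and that the second term of (3.4) is the larger. With $s=\lfloor d/\lambda^2\rfloor\ge1$, we then have

$$\lambda\sigma\le1,\qquad N\ge de^{\lambda^2-1},\qquad S^{*p}\le4s\mu_N(\lambda\sigma)^p. \tag{3.10}$$

We use sparse spikes, as in Donoho and Johnstone (1994), placed away from the heaviest cells. Put

$$N'=\lceil de^{\lambda^2/2}\rceil,\qquad Q=\lfloor e^{\lambda^2/4}\rfloor,\qquad \rho=\lambda^{1/\alpha}.$$

From $I_1,\dots,I_N$ delete every cell of the form $I_i+rh$ with $i\le N'$ and $|r|\le\rho$. For large $\lambda$, at least $N/2$ cells remain. Among them we can choose $sQ$ cells whose left ends are at least $Q_1h$ apart, where $Q_1$ is a large constant fixed in advance. Arrange these in $s$ blocks of $Q$ cells.

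For $\theta\in\{1,\dots,Q\}^s$, let $z^\theta$ equal $\lambda\sigma$ on the $\theta_j$th cell of block $j$, for each $j$, and zero elsewhere. There are $Q^s\le e^d$ such sequences.

We claim that $M(z^\theta)\le2S^*$. A shift with $|r|\le\rho$ moves the support to cells of zero mass or of rank above $N'$, where $\lambda_i\ge\lambda/2$. So half the shifted sequence is admissible for $S^*$. For $|r|>\rho$, the factor $(1+|r|)^{-\alpha}$ reduces the height to at most $\sigma$, and the result is admissible for $S$. This proves the claim.

By Lemma 3(a), for small $c_0$,

$$f_\theta=f_0+\gamma u_{z^\theta}\in\mathcal F_k,\qquad \gamma=c_0h^k/S^*.$$

Let $H$ be the Hamming distance between $\theta$ and $\theta'$. If $Q_1$ is large, (3.7) gives $|Tf_\theta-Tf_{\theta'}|\ge c\gamma\lambda\sigma h^{-l}$ on $J_i$ whenever $z_i^\theta\ne z_i^{\theta'}$. By (3.10),

$$\|Tf_\theta-Tf_{\theta'}\|\ge c\gamma\lambda\sigma h^{-l}(H\mu_N)^{1/p}\ge ch^{k-l}H/s. \tag{3.11}$$

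Give $\theta$ the uniform prior, and condition on all coordinates but one. By Lemma 3(b), the Kullback–Leibler divergences between the $Q$ resulting sample laws are at most $Cc_0^2\lambda^2$. This is at most $\frac14\log Q$ for small $c_0$. Since $Q\ge16$ for large $\lambda$, Fano's inequality shows that any rule misses that coordinate with probability at least $1/2$. Thus any rule has expected Hamming error at least $s/2$.

Apply this to the $\hat\theta$ minimizing $\|\hat T-Tf_\theta\|$ over $\theta$. Then (3.11) and the triangle inequality give a risk of at least $ch^{k-l}$. ∎

**Proof of Corollary 2.** Let $h=h_{n,\infty}/2\asymp n^{-1/\nu}$, so that $\min(1,\sigma)>h^k$. Suppose that some $d_n$ cells in a fixed $W$ have total mass bounded away from zero. Lemma 4, with $z_i=\min(1,\sigma)$ on these cells, then gives a risk of at least $ch^{k-l}$. Such cells exist in three cases.

- If $d_n\ge c/h$, take the heaviest cells of a unit interval of positive mass. Together with (3.5), this also gives the order of $R_n$.
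- If $\mu$ has an atom, take the single cell containing it.
- If $\mu$ is not absolutely continuous, it charges a compact Lebesgue null set. Take the $o(1/h)$ cells meeting that set.

For the converses, fix a dyadic $\kappa<1$ and let $h=\kappa h_{n,\infty}$. For any $\eta>0$, a sequence admissible for $S$ has at most $d/\eta^2$ entries above $\eta\sigma$. Hence

$$S^p\le\sigma^p\Big(\eta^p+\sum_{i\le d/\eta^2}\mu_i\Big).$$

The sum tends to zero if $\mu$ is absolutely continuous and $d_nh\to0$, or if $\mu$ has no atoms and $d_n=1$. In those cases Lemma 2 gives $S\le S^*=o(\sigma)=o(h^k)$. By (3.5), the upper limits of $R_{n,d_n}/R_n$ and $R^*_{n,d_n}/R_n$ are at most $C\kappa^{k-l}$, and $\kappa$ is arbitrary. The same argument applies along subsequences. ∎

**Proof of Corollary 3.** Write $h_n=h_{n,\infty}$. Assume (2.3), taking $C$ there to be a power of two. Let $h=h_n/2$, $j=\lceil k\rceil+1$ and $h'=h/C^j$. Applying (2.3) $j$ times gives

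$$\sigma_n(h')\ge h^{-j}\sigma_n(h)\ge1/h.$$

So $S_{n,1}(h')\ge c$ by (3.8), and (3.9) gives $R_{n,1}\ge ch_n^{k-l}$.

Conversely, suppose that $R_{n,1}\asymp R_n$. By Theorem 1, $h_{n,1}>\kappa h_n$ for some dyadic $\kappa<1$. Then (3.8) yields

$$C\sigma_n(\kappa h_n)h_n^{1/q}\ge h_n^k\ge\sigma_n(h_n),$$

and hence $\Phi(1/(\kappa h_n))\le Ch_n^{1/q}\Phi(1/h_n)$.

The quantity $h^{-2k-1}\Phi(1/h)^{-2}$ is at least one and more than doubles when $h$ is halved. So $h_n$ takes every small dyadic value. By monotonicity,

$$\Phi(2t/\kappa)\le Ct^{-1/q}\Phi(t)\quad\text{for all large }t.$$

Iterating $\lceil q\rceil+1$ times gives (2.3). ∎

**Proof of Theorem 3.** The formula for $\Lambda$ gives $\Lambda(h/2)\le\Lambda(h)\le\sqrt2\,\Lambda(h/2)$ and $\Lambda\le1$. Consequently,

$$v(h)\le v(h/2)\le Cv(h),\qquad cn^{-1/\nu}\le\bar h_n\le C(n^{-1}\log n)^{1/\nu}.$$

(i) Let $\mathcal H=\{h:\sigma_n(h)\sqrt{\log n}\le1\}$. Its elements are at least $1/n$. For $h\in\mathcal H$, let $Z_h=\|U_h-EU_h\|$. By (3.3), $EZ_h\le C\sigma$.

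By duality, $Z_h$ is the supremum of the centered sample means of the functions

$$g_\omega(y)=\int G_h(x-y)\,\omega(x)\,d\mu(x),$$

where $\omega$ ranges over a countable subset of the dual unit ball. By (3.2), $\|G_h*u\|\le C\sqrt n\,\sigma\Lambda\|u\|_2$. Hence $\|g_\omega\|_2\le C\sqrt n\,\sigma\Lambda$. The Fourier transform of $g_\omega$ vanishes for $|t|>1/h$, so

$$\sup|g_\omega|\le Ch^{-1/2}\|g_\omega\|_2\le Cn\sigma^2\Lambda.$$

We use Talagrand's inequality in the form of Bousquet (2002). If $Z$ is the supremum of centered sample means over a countable class of functions bounded by $b$, with variances at most $V$, then

$$P\big\{Z>2EZ+C(\sqrt{Vt/n}+bt/n)\big\}\le e^{-t}.$$

Take $t=(l+3)\log n$. There is then a constant $C_2$, not depending on $k$, such that with probability at least $1-n^{-l-2}$,

$$Z_h\le C_2v(h)\quad\text{for all }h\in\mathcal H. \tag{3.12}$$

Put $\hat T_h=h^{-l}U_h$. Following Lepski (1991), let $\hat h$ be the largest $h\in\mathcal H$ such that

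$$\|\hat T_h-\hat T_{h'}\|\le4C_2h'^{-l}v(h')\quad\text{for all }h'\le h\text{ in }\mathcal H.$$

Let $h_0=\kappa\bar h_n$, with $\kappa$ a small dyadic constant depending on $k$. Then $h_0\in\mathcal H$ for large $n$. For $h'\le h_0$ we have $v(h')\ge v(\bar h_n/2)>(\bar h_n/2)^k$. So by (3.1), the bias at $h'$ is at most $C_2h'^{-l}v(h')$.

On the event (3.12) it follows that $\hat h\ge h_0$, and that

$$\|\hat T_{\hat h}-Tf\|\le6C_2h_0^{-l}v(h_0)\le C\bar h_n^{\,k-l}.$$

Off that event, the loss is at most $Cn^{l+1}$ by (3.1) and (3.2). This contributes $O(1/n)$ to the risk, which proves (i).

(ii) Let $h=\bar h_n/2$. If $\Lambda(h)\sqrt{\log n}\le1$, then $\bar h_n\le Cn^{-1/\nu}$ and Corollary 2 applies. Otherwise $h^k<2\sigma\Lambda\sqrt{\log n}$.

Let $b$ attain the supremum defining $\Lambda$. It can be taken to vanish outside an interval $W$ of fixed length, since for $p\ge2$ a single cell will do. Choose the scale of $f_0$ so that also $f_0\in\mathcal F_{k'}$. Put $z=c_0h^kb/\Lambda$. By the extremal property of $\Lambda$,

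$$M(z)\le c_0h^k,\qquad \sum z_i^2\le4c_0^2\sigma^2\log n\to0.$$

Lemma 3, with a single group, now gives $f_1\in\mathcal F_k$ such that

$$\|Tf_1-Tf_0\|\ge2\rho,\quad \rho=cc_0h^{k-l},\qquad E_0(dP_1/dP_0)^2\le n^{Cc_0^2},$$

where $P_0,P_1$ are the laws of the sample.

We finish by the change of measure of Lepski (1990) and Brown and Low (1996). Let $\Omega=\{\|\hat T-Tf_0\|\ge\rho\}$. By Markov's inequality, $P_0(\Omega)=O(n^{-\epsilon})$ with $\epsilon=\zeta-(k-l)/\nu>0$. Choose $c_0$ so that $Cc_0^2<\epsilon$. The Cauchy–Schwarz inequality then gives $P_1(\Omega)\to0$. Off $\Omega$, the loss at $f_1$ is at least $\rho$. This proves (ii).

(iii) Under (2.5), $\bar h_n\asymp n^{-1/\nu}$ for every $k$, so the estimate in (i) attains all the minimax rates.

Conversely, the minimax exponent increases strictly with $k$. An estimate attaining both rates therefore satisfies the hypothesis of (ii), and so $\bar h_n\le Cn^{-1/\nu}$. By (2.4), $\Lambda(\bar h_n)\sqrt{\log n}\le C$. Given a small $h$, choose $n\asymp h^{-\nu}$ with $\bar h_n\ge h$. Then $\Lambda(h)\le\Lambda(\bar h_n)\le C(\log(1/h))^{-1/2}$, which is (2.5). ∎
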